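# UNDERSTANDING WHAT BALANCED AGGREGATION NORMALIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Balanced Aggregation weights a prompt in Group Relative Policy Optimization (GRPO) using its success probability and the mean lengths of its correct and incorrect responses. We ask how large the policy gradient and Hessian can be when these three numbers are given. For autoregressive policies with bounded token derivatives, we prove bounds that hold at every length and are asymptotically attained, constants included. The leading worst-case curvature does not depend on the reward variance. It is the mean length times an explicit function of the *token share*, the fraction of generated tokens that lie in correct responses. The proof rests on a sharp inequality for stopped Brownian motion. As a consequence, the smoothness of finite-group GRPO is governed by mean lengths rather than the maximum length. We also show that Balanced Aggregation normalizes curvature rather than signal. When the two mean lengths differ by a factor of at most $\kappa$, its worst-case weighted curvature is $\Theta(1+\log\kappa)$, against $\Theta(\sqrt\kappa)$ for token averaging.

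## 1 INTRODUCTION

In reinforcement learning with verifiable rewards, a language model generates several responses to a prompt and a verifier marks each as correct or incorrect. GRPO turns these marks into an update by dividing twice, once by a reward standard deviation and once by a length (Shao et al., 2024). The length may be that of one response or of the whole group (Yu et al., 2025). Balanced Aggregation uses one denominator for correct responses and another for incorrect ones (Zeng et al., 2026).

Anonymous (2027) analyzes both divisions. For a prompt with success probability $p$ and reward variance $\sigma^2$, that paper bounds $\nabla p$ and $\nabla^2p$ by multiples of $\sigma^2$. The constants involve a bound on the whole response score, so they grow with the longest possible response. The same paper shows that the population direction of Balanced Aggregation, with normalization exponent $\alpha$, is

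$$
g^{\rm BA}_\alpha=\sigma^{-\alpha}\Big(\frac{1-p}{\ell_1}+\frac p{\ell_0}\Big)\nabla p, \tag{1}
$$

where $\ell_1,\ell_0$ are the mean lengths of correct and incorrect responses. It interprets this weight as giving all prompts a common signal scale.

Two questions follow. What are the largest gradient and Hessian compatible with given $(p,\ell_1,\ell_0)$? And which of them, if either, does the weight in (1) cancel? Earlier bounds use a maximum length, an overall mean length or a tail condition, and none that we know of determines these two quantities.

Our main contributions are:

- We find the asymptotically exact worst-case gradient for every success probability and every ratio of class lengths.
- We find the asymptotically exact worst-case curvature. Given the mean length, it depends only on the token share, and its formula changes at the share $0.2216\ldots$
- We determine the smoothness of the finite-group objective up to constants for every $\alpha\in[0,2)$, and derive a stationarity bound for GRPO that contains no maximum length.
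- We show that the weight in (1) cancels the length dependence of the worst-case curvature up to a logarithm, and give a weight that also removes the logarithm.

## 2 RELATED WORK

**Normalization and curvature.** Binary-reward group updates ascend a transform of the success probability (Davis & Recht, 2025). Ge et al. (2026) bound the curvature of log-linear policies by the reward variance and read GRPO as an adaptive step size. Anonymous (2027) proves a corresponding bound for bounded response scores. Suk & Duan (2025) obtain token-level step-size thresholds from the success rate, the maximum length and a sub-exponential norm of the length. The use of orthogonality between per-step scores is standard (Yuan et al., 2022). Our bounds need only the first moments of the two class lengths, and we prove matching lower bounds.

**Response length.** Ding et al. (2026) and Schwab (2026) study how length weights alter the update direction. Zeng et al. (2026) observe that token averaging is less stable when the class lengths differ substantially. At population level, token averaging and Balanced Aggregation are both collinear with $\nabla p$. We separate them by curvature.

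**Decision trees and stopped martingales.** A decision tree reading biased bits is an autoregressive policy. Its first-level Fourier sum is at most the square root of its mean depth (O'Donnell & Servedio, 2007). Blais et al. (2015) and Tal (2020) add dependence on the acceptance probability, using the maximum depth. Our gradient upper bound uses the classical entropy method (Boucheron et al., 2013), which Dewan & Muirhead (2023) apply to exploration algorithms. Its extremizers are sequential probability ratio tests; Berk (1975) gives related local optimality results. What we add is a family of tilts that is exact for every pair of class lengths.

For curvature we use Skorokhod embedding (Skorokhod, 1965) and the method of square-root boundaries (Breiman, 1967; Shepp, 1967; Davis, 1976; Greenwood & Perkins, 1983). To our knowledge, the resulting inequality, Lemma 2, is new.

## 3 PROBLEM SETUP

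Fix a prompt. A policy $\pi_\theta$ generates a response $Y=(Y_1,\dots,Y_L)$, $L\ge1$, over a finite vocabulary. Its token probabilities are twice continuously differentiable in $\theta\in\mathbb R^d$, with support independent of $\theta$. Each policy has some finite maximum length, which enters none of our bounds. The verifier returns $R=R(Y)\in\{0,1\}$, and $s=\nabla\log\pi_\theta(Y)$ is the response score.

**Class lengths and token share.** Write $p=\mathbb P(R=1)\in(0,1)$, $q=1-p$, $\sigma^2=pq$ and $\ell_a=\mathbb E[L\mid R=a]$. Define

$$
\ell:=\mathbb EL,\qquad \rho:=\frac{p\ell_1}{\ell},\qquad \kappa:=\max\Big\{\frac{\ell_1}{\ell_0},\frac{\ell_0}{\ell_1}\Big\}.
$$

We call $\rho$ the token share. The triples $(p,\rho,\ell)$ and $(p,\ell_1,\ell_0)$ determine each other. Since $\ell$ lies between $\ell_0$ and $\ell_1$,

$$
\sigma^2/\kappa\le\min\{\rho,1-\rho\}\le2\kappa\sigma^2. \tag{2}
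$$

We write $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$ and $h(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$. The constants $C$ are absolute, and $C_\alpha$ depends only on $\alpha$.

**Scope.** We consider on-policy updates without clipping or KL penalties.

**Assumption 1 (Bounded token derivatives).** *At the parameter under consideration, every possible token satisfies*

$$
\|\nabla\log\pi_\theta(y_t\mid y_{<t})\|_2\le B,\qquad \|\nabla^2\log\pi_\theta(y_t\mid y_{<t})\|_{\rm op}\le B^2.
$$

This implies the condition $\|s\|_2\le BL$ of Anonymous (2027), and is the token-level hypothesis that motivates it. Let $\mathcal P(p,\rho,\ell)$ be the class of policies, verifiers and parameters that satisfy Assumption 1 and have the stated statistics.

Let $W$ be a standard Brownian motion in a filtration that may contain independent randomness. A *pair* $(\tau,A)$ consists of an integrable stopping time and an event. It has *budget* $(a_1,a_0)$ if $\mathbb E[\tau;A]\le a_1$ and $\mathbb E[\tau;A^c]\le a_0$. The next result passes between policies and pairs in both directions.

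**Proposition 1 (Policies and stopped Brownian motion).**

*(i) Let $\xi_t=\xi(Y_{\le t})\in[-1,1]$ satisfy $\mathbb E[\xi_t\mid Y_{<t}]=0$. Then $Y$ can be realized jointly with $W$ and a stopping time $\tau$ so that*

$$
W_\tau=\sum_{t\le L}\xi_t,\qquad \mathbb E[\tau\mid Y]=\sum_{t\le L}d_t,
$$

*where $d_t=d(Y_{\le t})\in[0,1]$ and $\mathbb E[d_t-\xi_t^2\mid Y_{<t}]=0$. In particular, $(\tau,\{R=1\})$ has budget $(\rho\ell,(1-\rho)\ell)$.*

*(ii) Let $(\tau,A)$ have budget $(\rho,1-\rho)$ and $\mathbb P(A)=p$. For all large $\ell$ there are one-parameter members of $\mathcal P(p,\rho,\ell)$ such that, as $\ell\to\infty$,*

$$
\frac{p'(\theta)}{B\sqrt\ell}\to\mathbb E[W_\tau;A],\qquad \frac{p''(\theta)}{B^2\ell}\to\mathbb E[W_\tau^2-\tau;A].
$$

Appendix A contains the proof.

## 4 SHARP SIGNAL AND CURVATURE BOUNDS

The results of this section are proved in Appendix B.

### 4.1 The largest gradient

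For $\beta\in[0,1]$, put $e_\beta(y)=\beta y+(1-\beta)(1-y)$ and

$$
H_\beta(p):=\frac{2\big[p\beta\log\beta+q(1-\beta)\log(1-\beta)-e_\beta(p)\log e_\beta(p)\big]}{(2\beta-1)^2},
$$

extended continuously by $H_{1/2}(p)=2pq$. Define

$$
\psi(p,\rho):=\min_{0\le\beta\le1}e_\beta(\rho)H_\beta(p).
$$

**Theorem 1 (Worst-case gradient).** *Every member of $\mathcal P(p,\rho,\ell)$ satisfies $\|\nabla p\|_2^2\le B^2\ell\,\psi(p,\rho)$. For all $p,\rho\in(0,1)$,*

$$
\lim_{\ell\to\infty}\ \sup_{\mathcal P(p,\rho,\ell)}\frac{\|\nabla p\|_2^2}{B^2\ell}=\psi(p,\rho).
$$

The choice $\beta=1/2$ gives $\|\nabla p\|_2\le B\sigma\sqrt\ell$, the sequential Cramér–Rao bound (Wolfowitz, 1947). The choice $\beta=1$ gives $\|\nabla p\|_2\le Bp\sqrt{2\ell_1\log(1/p)}$. This has the form of Tal's first-level bound, with the maximum depth replaced by the mean length of correct responses.

### 4.2 The largest curvature

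Define

$$
D(z):=\int_0^ze^{y^2/2}\,dy+\frac{ze^{z^2/2}}{1-z^2},\qquad\text{so that}\qquad D'(z)=\frac{2e^{z^2/2}}{(1-z^2)^2}.
$$

The function $D$ increases from $0$ to $\infty$ on $[0,1)$, and from $-\infty$ to $\infty$ on $(1,\infty)$. Let $c_*\approx2.124$ be its zero in $(1,\infty)$, and let $\rho_*:=c_*^{-2}\approx0.2216$.

For $0<\rho\le\rho_*$, there is a unique solution $0\le c_0<1<c_1$ of

$$
D(c_0)=D(c_1),\qquad \rho c_1^2+(1-\rho)c_0^2=1. \tag{3}
$$

Indeed, the first equation makes $c_1$ an increasing function of $c_0$. The ratio $(1-c_0^2)/(c_1^2-c_0^2)$ then decreases continuously from $\rho_*$ to $0$. Set

$$
J(\rho):=\begin{cases}\rho(c_1^2-1)=(1-\rho)(1-c_0^2),&\rho\le\rho_*,\\ 1-\rho,&\rho\ge\rho_*.\end{cases}
$$

**Theorem 2 (Worst-case curvature).** *Every member of $\mathcal P(p,\rho,\ell)$ satisfies*

$$
\lambda_{\max}(\nabla^2p)\le B^2\Big(\ell J(\rho)+\tfrac32\sqrt{\ell\,\psi(p,\rho)}\Big).
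$$

*For all $p,\rho\in(0,1)$,*

$$
\lim_{\ell\to\infty}\ \sup_{\mathcal P(p,\rho,\ell)}\frac{\lambda_{\max}(\nabla^2p)}{B^2\ell}=J(\rho),
$$

*and this value is approached by policies with $\|\nabla p\|_2=o(\sqrt\ell)$. The same statements hold for $-\lambda_{\min}(\nabla^2p)$ with $J(1-\rho)$ in place of $J(\rho)$.*

The limit does not involve $p$. For example, a prompt can be solved almost always, while its rare failures are so long that they hold half of the tokens. Its worst-case curvature is then asymptotic to $B^2\ell/2$, exactly as for a prompt with $p=\rho=1/2$.

This is compatible with variance-based bounds, whose constants grow with the maximum length. The extremal policies put most of their tokens in rare, long responses.

### 4.3 The token-share law

We have $J(\rho)\sim2\rho\log(1/\rho)$ as $\rho\to0$. Hence $\max\{J(\rho),J(1-\rho)\}$ is within absolute constants of $h(\rho)$.

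**Corollary 1 (Token-share law).** *Under Assumption 1, with $\rho_1=\rho$ and $\rho_0=1-\rho$,*

$$
\frac{\|\nabla p\|_2^2}{\sigma^2}+\|\nabla^2p\|_{\rm op}\le CB^2\ell\,h(\rho),\qquad
\mathbb E\big[\|s\|_2^2;R=a\big]\le CB^2\ell\,\rho_a\log\frac e{\rho_a}.
$$

## 5 OPTIMIZATION OF THE FINITE-GROUP OBJECTIVE

Draw $K\ge2$ independent responses with empirical success rate $\widehat p$, and put $\widehat\sigma^2=\widehat p(1-\widehat p)$. Let

$$
\widehat g_{\alpha,K}=\frac1{K\widehat\sigma^{\alpha}}\sum_{j=1}^K(R_j-\widehat p)s_j,
$$

with value zero when $\widehat\sigma=0$. Theorem 3 of Anonymous (2027) states that

$$
\mathbb E\widehat g_{\alpha,K}=w_{\alpha,K}(p)\nabla p,\qquad w_{\alpha,K}(p):=\mathbb E[\widehat\sigma^{2-\alpha}]/\sigma^2.
$$

The mean update is therefore the gradient of $\mathcal F_{\alpha,K}(\theta):=\int_0^{p(\theta)}w_{\alpha,K}(y)\,dy$.

**Theorem 3 (Finite-group smoothness).** *Let $\alpha\in[0,2)$, $\bar\kappa\ge1$ and $k=\min\{\bar\kappa,K\}$. Under Assumption 1, if $\kappa\le\bar\kappa$ then*

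$$
\|\nabla^2\mathcal F_{\alpha,K}\|_{\rm op}\le C_\alpha B^2\ell\,k^{\alpha/2}.
$$

*For all large $\ell$, some policy with $\kappa\le\bar\kappa$ has $\|\nabla^2\mathcal F_{\alpha,K}\|_{\rm op}\ge B^2\ell\,k^{\alpha/2}/100$.*

Thus the smoothness cost of reward normalization is set by the imbalance of the class lengths and capped by the group size.

Now fix $N$ prompts and take $\alpha=1$. Let $\overline{\mathcal F}$ be the average of their objectives. At each iteration, add to $\theta_t$ the step $\eta$ times the average of $N$ fresh, independent group estimators, one per prompt.

**Proposition 2 (Stationarity with mean lengths).** *Suppose Assumption 1, $\ell\le\bar\ell$ and $\kappa\le\bar\kappa$ hold for all prompts and all $\theta$. Put $k=\min\{\bar\kappa,K\}$ and $\Lambda=C_1B^2\bar\ell\sqrt k$, with $C_1$ from Theorem 3. For $0<\eta\le1/\Lambda$,*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\overline{\mathcal F}(\theta_t)\|_2^2\le\frac{2\pi}{\eta T}+\Lambda\eta\,\frac{CB^2\bar\ell\,k\log(eK/k)}{NK}.
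$$

Under Assumption 1, Proposition 4 of Anonymous (2027) has a factor of order $B^2L_{\max}^2$ in both the smoothness and the noise, where $L_{\max}$ is the maximum length. For bounded $\bar\kappa$, Proposition 2 replaces these factors by $B^2\bar\ell$ and $B^2\bar\ell\log K$. Both results of this section are proved in Appendix C.

## 6 CURVATURE ANALYSIS OF BALANCED AGGREGATION

In terms of the token share, the weight multiplying $\nabla p$ in (1) is $w^{\rm BA}$ below. We compare it with the population weight of token averaging and with an entropy variant:

$$
w^{\rm tok}=\frac{\sigma^{-\alpha}}\ell,\qquad
w^{\rm BA}=\frac{\sigma^{2-\alpha}}{\ell\rho(1-\rho)},\qquad
w^{\rm ent}=\frac{\sigma^{2-\alpha}}{\ell\,h(\rho)}.
$$

Weights are held fixed during an update, so the prompt's weighted objective has Hessian $w\nabla^2p$. Let $\mathcal C(w)$ be the supremum of $w\|\nabla^2p\|_{\rm op}/B^2$ over all policies satisfying Assumption 1 and $\kappa\le\bar\kappa$. The values of $p$ and $\ell$ are unrestricted.

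**Theorem 4 (What Balanced Aggregation normalizes).** *Let $\alpha\in[0,2)$. For fixed $p,\rho$, as $\ell\to\infty$,*

$$
\sup_{\mathcal P(p,\rho,\ell)}\|g_\alpha^{\rm BA}\|_2\sim\frac{B\sigma^{2-\alpha}\sqrt{\psi(p,\rho)}}{\rho(1-\rho)\sqrt\ell}.
$$

*For every $\bar\kappa\ge1$, with constants depending only on $\alpha$,*

$$
\mathcal C(w^{\rm tok})\asymp\bar\kappa^{\alpha/2},\qquad
\mathcal C(w^{\rm BA})\asymp1+\log\bar\kappa,\qquad
\mathcal C(w^{\rm ent})\asymp1.
$$

The proof is in Appendix D. The length-free signal bound $2B\sigma^{2-\alpha}$ of Anonymous (2027) remains valid, but with bounded token scores it is loose by a factor of order $\sqrt\ell$. The quantity that Balanced Aggregation puts on a common scale is curvature. Its denominator $\ell\rho(1-\rho)$ matches $\ell h(\rho)$ up to a logarithm.

## 7 CONCLUSION

We determined the worst-case gradient and curvature of a binary-reward policy from its success probability and class lengths. The token share governs the curvature. This gives sharp orders of smoothness for GRPO and identifies what Balanced Aggregation normalizes.

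The constants in Theorems 1 and 2 are exact in the long-response limit, and the bounds concern a single parameter value. Using them over a training run requires control of the lengths along that run, as Proposition 2 assumes. We have not proved convergence of Balanced Aggregation or tested the entropy weight experimentally. Exact constants for three or more reward levels remain open.

## A PROOF OF PROPOSITION 1

Throughout the appendices we rescale $\theta$ so that $B=1$.

**Part (i).** Given a prefix, the token laws under which $\xi_t$ has mean zero form a simplex intersected with a hyperplane. Its extreme points are supported on at most two tokens. Write the next-token law as a mixture of extreme points, and draw a component using independent randomness.

A one-token component has $\xi_t=0$, and we emit that token in zero time. A two-token component has values $a>0>-a'$. In this case, run $W$ until its increment reaches one of these values, and emit the corresponding token. Repeating the procedure gives $Y$ its correct law, and $W_\tau=\sum_t\xi_t$.

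For a Brownian motion started at zero, optional stopping of $W_t^2-t$ and $W_t^3-3tW_t$ gives the conditional mean durations

$$
\frac{a^2+2aa'}3\ \text{ given exit at }a,\qquad \frac{a'^2+2aa'}3\ \text{ given exit at }-a'.
$$

Both are at most $1$. The unconditional mean is $aa'$, the variance of the component.

Let $d_t$ be the mean duration of step $t$ given $Y_{\le t}$. Then $d_t\in[0,1]$ and $\mathbb E[d_t-\xi_t^2\mid Y_{<t}]=0$. Given $Y_{\le t}$, later tokens are independent of that duration. Hence $\mathbb E[\tau\mid Y]=\sum_td_t\le L$.

**Part (ii).** By Brownian scaling with a time factor slightly below one and a diagonal argument, we may assume that both budget inequalities are strict.

Put $\delta=\ell^{-1/2}$ and $t_0=0$. Let $t_j$ be the first time after $t_{j-1}$ at which $W$ has moved by $\delta$. Let $\varepsilon_j$ be the sign of that move, and $S_j=\sum_{i\le j}\varepsilon_i$. Define $L_0=\min\{j\ge1:t_j\ge\tau\}$. Then

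$$
|\delta S_{L_0}-W_\tau|\le2\delta,\qquad \mathbb E[t_{L_0}-\tau]\le\delta^2.
$$

The durations $t_j-t_{j-1}$ have mean $\delta^2$ and variance $2\delta^4/3$. Wald's identities give

$$
\delta^2\mathbb EL_0=\mathbb Et_{L_0},\qquad \mathbb E(t_{L_0}-\delta^2L_0)^2=\tfrac23\delta^4\,\mathbb EL_0=O(\delta^2).
$$

Thus $\delta^2L_0\to\tau$ in $L^1$ and $\delta S_{L_0}\to W_\tau$ in $L^2$. Both limits persist if we truncate $L_0$ at a sufficiently large integer depending on $\ell$, which we now do.

Let the $j$th token consist of $\varepsilon_j$ and a flag. The flag is "continue" for $j<L_0$, and is the reward $\mathbf 1_A$ for $j=L_0$. Given a nonterminal prefix, $\varepsilon_j$ is a fair sign, because $\{L_0\ge j\}$ is determined at time $t_{j-1}$.

Define $\pi_\theta$ to draw $\varepsilon_j$ with probability $e^{\theta\varepsilon_j}/(2\cosh\theta)$. It then draws the flag from its conditional law in the construction above, which does not depend on $\theta$. At $\theta=0$, the first and second token derivatives are $\varepsilon_j$ and $-1$. So Assumption 1 holds, and

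$$
p(0)=\mathbb P(A),\qquad p'(0)=\mathbb E[S_{L_0};A],\qquad p''(0)=\mathbb E[S_{L_0}^2-L_0;A].
$$

For large $\ell$, the quantities $\mathbb E[L_0;A]$ and $\mathbb E[L_0;A^c]$ fall short of $\rho\ell$ and $(1-\rho)\ell$ by amounts of order $\ell$. Append a bounded random number of filler tokens, with a law that depends on the reward but not on $\theta$, to make both equalities exact. This leaves $p(\theta)$ unchanged. ∎

## B PROOFS FOR SIGNAL AND CURVATURE

### B.1 Proof of Theorem 1

Write $\operatorname{Ent}Z=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$.

**Lemma 1 (Entropy bound).** *Let $S=\sum_{t\le L}\xi_t$, where $\xi_t=\xi(Y_{\le t})$ has conditional mean zero and lies in a fixed interval of length $2$. Then $(\mathbb E[RS])^2\le\ell\,\psi(p,\rho)$.*

*Proof.* Hoeffding's lemma and optional stopping give $\mathbb E\exp(\gamma S-\gamma^2L/2)\le1$ for every real $\gamma$. By the Gibbs variational inequality, every $Z\ge0$ satisfies

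$$
\gamma\,\mathbb E[ZS]-\tfrac12\gamma^2\,\mathbb E[ZL]\le\operatorname{Ent}Z.
$$

Optimizing over $\gamma$ gives $(\mathbb E[ZS])^2\le2\,\mathbb E[ZL]\operatorname{Ent}Z$. For $Z=e_\beta(R)$ we have

$$
\mathbb E[ZS]=(2\beta-1)\mathbb E[RS],\qquad \mathbb E[ZL]=\ell e_\beta(\rho),\qquad 2\operatorname{Ent}Z=(2\beta-1)^2H_\beta(p).
$$

Hence $(\mathbb E[RS])^2\le\ell e_\beta(\rho)H_\beta(p)$ for $\beta\ne1/2$, and for $\beta=1/2$ by continuity. ∎

**Upper bound.** For a unit vector $v$, take $\xi_t=v^\top\nabla\log\pi_\theta(Y_t\mid Y_{<t})$. Then $\mathbb E[RS]=v^\top\nabla p$, and Lemma 1 applies.

**Sharpness.** For $\beta\in(0,1)$ and $\gamma>0$, solve

$$
dM_t=\gamma e_\beta(M_t)\,dW_t,\qquad M_0=p.
$$

Let $\tau$ be the exit time from $(0,1)$, and let $A=\{M_\tau=1\}$. With the Green function $G(y)=2\min\{p,y\}(1-\max\{p,y\})$, the occupation formula reads

$$
\mathbb E\int_0^\tau f(M_t)\,dt=\gamma^{-2}\int_0^1\frac{G(y)f(y)}{e_\beta(y)^2}\,dy.
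$$

Applying the identity $pf(1)+qf(0)-f(p)=\frac12\int Gf''$ to $f=e_\beta\log e_\beta$ shows that $\int G/e_\beta=H_\beta(p)$.

Since $\mathbf 1_A=M_\tau$, Itô's product rule gives

$$
\mathbb E[\tau;A]=\frac1{\gamma^2}\int_0^1\frac{yG(y)}{e_\beta(y)^2}\,dy,\qquad
\mathbb E[\tau;A^c]=\frac1{\gamma^2}\int_0^1\frac{(1-y)G(y)}{e_\beta(y)^2}\,dy,\qquad
\mathbb E[W_\tau;A]=\frac{H_\beta(p)}\gamma.
$$

As $\beta\to1$, the first integral stays bounded because $e_\beta(y)\ge\beta y$ and $G(y)\le2y$. The second diverges by Fatou's lemma. The roles reverse as $\beta\to0$. By continuity, we can choose $\beta$ and then $\gamma$ so that the first two expectations equal $\rho$ and $1-\rho$.

Combining those two equations with weights $\beta$ and $1-\beta$ gives $e_\beta(\rho)=H_\beta(p)/\gamma^2$. Therefore

$$
(\mathbb E[W_\tau;A])^2=e_\beta(\rho)H_\beta(p)\ge\psi(p,\rho).
$$

Proposition 1(ii) completes the proof. ∎

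### B.2 Proof of Theorem 2

**Lemma 2 (Sharp Brownian inequality).** *Every pair with budget $(\rho,1-\rho)$ satisfies*

$$
\mathbb E[W_\tau^2-\tau;A]\le J(\rho).
$$

*For each $p\in(0,1)$, the supremum over such pairs with $\mathbb P(A)=p$ and $\mathbb E[W_\tau;A]=0$ equals $J(\rho)$.*

*Proof.* Let $\varphi$ be the standard normal density, and define

$$
\mathcal Af:=f-\tfrac z2f'+\tfrac12f''=f+\frac{(\varphi f')'}{2\varphi}.
$$

With $Z_t=W_t/\sqrt t$, the process $tf(Z_t)$ has drift $\mathcal Af(Z_t)$.

**Step 1: an integral identity.** Put $\tilde\rho=\min\{\rho,\rho_*\}$, and let $(c_0,c_1)$ solve (3) for $\tilde\rho$. Define

$$
u(z):=(1-z^2)\big(D(z)-D(c_0)\big)=(1-z^2)I(z)+ze^{z^2/2},\qquad I(z):=\int_0^ze^{y^2/2}dy-D(c_0).
$$

The function $u$ is smooth, vanishes at $c_0$ and $c_1$, and is positive between them. Since $u'=-2zI+2e^{z^2/2}$ and $u''=-2I$, we have $\mathcal Au=0$. Rescale $u$ to have maximum $1$ on $[c_0,c_1]$, and put $\mu=\int_{c_0}^{c_1}u\varphi$.

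Integrating by parts twice shows that $\int_{c_0}^{c_1}(\mathcal Af)u\varphi$ is a fixed linear combination of $f(c_0)$ and $f(c_1)$. The cases $\mathcal A1=1$ and $\mathcal A(z^2-1)=0$ determine its coefficients. Thus, for all $f\in C^2[c_0,c_1]$,

$$
\frac1\mu\int_{c_0}^{c_1}(\mathcal Af)\,u\varphi=(1-\tilde\rho)f(c_0)+\tilde\rho f(c_1). \tag{4}
$$

**Step 2: the upper bound.** Wald's identity gives

$$
\mathbb E[W_\tau^2-\tau;A]=\mathbb E[\tau-W_\tau^2;A^c]\le1-\rho.
$$

This settles $\rho\ge\rho_*$. Suppose now that $\rho<\rho_*$, so that $c_0>0$.

Let $f_0$ solve $\mathcal Af_0=1$ with $f_0(c_0)=f_0'(c_0)=0$. Then $f_0''(c_0)=2$. Differentiating the equation shows that $Q:=zf_0''-f_0'$ equals $f_0'''$. Hence $Q'=zQ$ and $Q(c_0)=2c_0>0$. It follows that $Q>0$, so $f_0'(z)/z$ increases strictly from zero on $[c_0,c_1]$.

Set $b=2c_1/f_0'(c_1)>0$ and $\lambda=c_1^2-bf_0(c_1)$. Define an even function by

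$$
f(z)=\begin{cases}0,&0\le z\le c_0,\\ bf_0(z),&c_0\le z\le c_1,\\ z^2-\lambda,&z\ge c_1.\end{cases}
$$

It is $C^1$ and piecewise $C^2$, with bounded second derivative. It has three further properties.

- For $z\ge0$ we have $0\le f'(z)\le2z$. Hence $(z^2-\lambda)_+\le f(z)\le z^2$.
- On the three pieces, $\mathcal Af$ equals $0$, $b$ and $1-\lambda$. Since $Q(c_1)>0$, we have $f''(c_1-)>2=f''(c_1+)$, and so $1-\lambda<b$. Thus $\mathcal Af\le b$ almost everywhere.
- Identity (4) gives $b=\rho f(c_1)=\rho(c_1^2-\lambda)$.

Itô's formula applies because $f'$ is Lipschitz. Use it for $tf(Z_t)$ between the times $\epsilon$ and $\tau'=(\tau\vee\epsilon)\wedge T$. The stochastic integrand is at most $2|W_t|$ in absolute value, so its integral has mean zero. Therefore

$$
\mathbb E(W_{\tau'}^2-\lambda\tau')_+\le\mathbb E[\tau'f(Z_{\tau'})]\le\epsilon+b\,\mathbb E\tau.
$$

Letting $\epsilon\to0$ and $T\to\infty$, Fatou's lemma gives $\mathbb E(W_\tau^2-\lambda\tau)_+\le b\,\mathbb E\tau$. Consequently,

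$$
\mathbb E[W_\tau^2-\tau;A]\le(\lambda-1+b)\,\mathbb E[\tau;A]+b\,\mathbb E[\tau;A^c].
$$

Both coefficients are positive, so the right side is at most $(\lambda-1)\rho+b=\rho(c_1^2-1)=J(\rho)$.

**Step 3: nearly extremal pairs.** Let $\rho$ be arbitrary again, and extend $u$ by zero outside $[c_0,c_1]$. At time $1$, stop with probability $1-u(W_1)$. Otherwise stop when $Z_t$ leaves $(c_0,c_1)$. Call this time $\tau_\infty$.

The process $r\mapsto Z_{e^r}$ is an Ornstein–Uhlenbeck process, reversible with respect to $\varphi$. Its semigroup $P_r$, killed outside $(c_0,c_1)$, is therefore symmetric in $L^2(\varphi)$. Since $tu(Z_t)$ is a martingale up to the exit time and vanishes there, $P_ru=e^{-r}u$. For $t\ge1$,

$$
\mathbb P(\tau_\infty>t)=\langle u,P_{\log t}1\rangle_\varphi=\langle P_{\log t}u,1\rangle_\varphi=\mu/t.
$$

Take $\tau=\tau_\infty\wedge T$, and let $A$ be the event of exit at $c_1$ before time $T$. Then $\mathbb E\tau=1+\mu\log T\to\infty$. The events $\{\tau=1\}$ and $\{\tau=T\}$ contribute $O(1)$ to both $\mathbb E\tau$ and $\mathbb EW_\tau^2$. Wald's identity thus gives

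$$
\mathbb E[W_\tau^2-\tau;A]=(c_1^2-1)\,\mathbb E[\tau;A]=(1-c_0^2)\,\mathbb E[\tau;A^c]+O(1).
$$

In particular, $\mathbb E[\tau;A]/\mathbb E\tau\to\tilde\rho\le\rho$.

Apply Brownian scaling with the largest time factor allowed by the budget $(\rho,1-\rho)$. After scaling, $\mathbb E[\tau;A^c]\to1-\rho$, so

$$
\mathbb E[W_\tau^2-\tau;A]\to(1-c_0^2)(1-\rho)=J(\rho).
$$

**Step 4: prescribing $p$.** Fix $0<\epsilon<\min\{p,q\}$. With probability $\epsilon$, run the preceding experiment with time scaled by $1/\epsilon$. Otherwise set $\tau=0$ and decide $A$ by an independent coin, biased so that $\mathbb P(A)=p$ overall. Neither the budget nor $\mathbb E[W_\tau^2-\tau;A]$ changes. Finally, applying the rule to $W$ or $-W$ according to an independent fair coin makes $\mathbb E[W_\tau;A]=0$. ∎

*Proof of Theorem 2.* Fix a unit vector $v$. Let $\xi_t$ and $\zeta_t$ be the first and second derivatives of $\log\pi_\theta(Y_t\mid Y_{<t})$ in direction $v$. Both lie in $[-1,1]$, and $\mathbb E[\xi_t^2+\zeta_t\mid Y_{<t}]=0$. With the embedding of Proposition 1(i),

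$$
v^\top\nabla^2p\,v=\mathbb E\Big[R\Big(\big(\textstyle\sum_t\xi_t\big)^2+\sum_t\zeta_t\Big)\Big]
=\mathbb E[R(W_\tau^2-\tau)]+\mathbb E\Big[R\textstyle\sum_t(d_t+\zeta_t)\Big].
$$

The first term is at most $\ell J(\rho)$ by Lemma 2 and scaling. The variables $d_t+\zeta_t$ have conditional mean zero and lie in $[-1,2]$. Lemma 1, applied after multiplying them by $2/3$, bounds the second term by $\frac32\sqrt{\ell\psi(p,\rho)}$.

Sharpness, including $\|\nabla p\|_2=o(\sqrt\ell)$, follows from Lemma 2, Proposition 1(ii) and a diagonal argument. For the smallest eigenvalue, replace $R$ by $1-R$ and use $\psi(q,1-\rho)=\psi(p,\rho)$. ∎

### B.3 Proof of Corollary 1

**Size of $J$.** As $\rho\to0$, we have $c_0\to1$ and $c_1\to\infty$. In this limit $D(c_0)\sim\sqrt e/(1-c_0^2)$, and l'Hôpital's rule gives $D(c_1)\sim2e^{c_1^2/2}/c_1^5$. By (3),

$$
\rho\sim\tfrac12\sqrt e\,c_1^3e^{-c_1^2/2}.
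$$

Hence $c_1^2\sim2\log(1/\rho)$ and $J(\rho)\sim2\rho\log(1/\rho)$. Since $J$ is continuous and positive on $(0,1)$ and equals $1-\rho$ near $1$,

$$
J(\rho)\le C\min\{h(\rho),\rho\log(e/\rho)\},\qquad J(\rho)\asymp\rho\log(e/\rho)\ \text{ for }\rho\le\tfrac12. \tag{5}
$$

**Gradient.** We show that $\psi\le32\sigma^2h(\rho)$. By symmetry, assume $\rho\le1/2$. If $p\ge1/2$, the choice $\beta=1$ gives

$$
\psi\le2\rho p\log(1/p)\le2\rho q\le4\rho\sigma^2\le4\sigma^2h(\rho).
$$

If $p\le1/2$, choose $\beta=1/(1+\rho)$ and put $Z=R+\rho(1-R)$. Then

$$
\operatorname{Ent}Z\le\mathbb E[Z\log(Z/\rho)-Z+\rho]\le p\log(1/\rho),
$$

and therefore

$$
\psi\le\frac{2\rho(2-\rho)}{(1-\rho)^2}\operatorname{Ent}Z\le16p\rho\log(1/\rho)\le32\sigma^2h(\rho).
$$

**Hessian.** Since $L\ge1$, we have $\sigma^2\le\ell\min\{\rho,1-\rho\}\le\ell h(\rho)$. Thus $\sqrt{\ell\psi}\le6\ell h(\rho)$. The claim follows from Theorem 2 and (5).

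**Second moment.** Let $S_t$ be the vector sum of the first $t$ token scores, and put $r_t=(\|S_t\|_2^2+t+1)^{1/2}$. The scalars

$$
\xi_t=\langle S_{t-1},S_t-S_{t-1}\rangle/r_{t-1}
$$

have conditional mean zero and lie in $[-1,1]$. Concavity of the square root gives

$$
r_t-r_{t-1}\le\frac{r_t^2-r_{t-1}^2}{2r_{t-1}}\le\xi_t+t^{-1/2}.
$$

Summing yields $\|s\|_2\le\sum_t\xi_t+3\sqrt L$. By Proposition 1(i) and Lemma 2,

$$
\mathbb E[\|s\|_2^2;R=a]\le2\ell\big(\rho_a+J(\rho_a)\big)+18\ell\rho_a.
$$

Now apply (5). ∎

## C PROOFS FOR THE FINITE-GROUP OBJECTIVE

### C.1 Proof of Theorem 3

Write $w=w_{\alpha,K}$ and $F(p)=\mathbb E\widehat\sigma^{2-\alpha}=\sigma^2w$. We have $\mathbb E\widehat\sigma^2=(1-1/K)\sigma^2$, and every nonzero value of $\widehat\sigma^2$ is at least $(K-1)/K^2$. These facts and Jensen's inequality give

$$
w\le\min\{\sigma^{-\alpha},K^{\alpha/2}\}.
$$

The function $F$ is the Bernstein polynomial of a nonnegative concave function, so it is nonnegative and concave. Hence $-F/q\le F'\le F/p$, which implies $|w'|\le2w/\sigma^2$. By Corollary 1,

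$$
\|\nabla^2\mathcal F_{\alpha,K}\|_{\rm op}=\|w\nabla^2p+w'\nabla p\nabla p^\top\|_{\rm op}\le C\ell\,w\,h(\rho).
$$

With $r=\min\{\rho,1-\rho\}$, inequality (2) and $\alpha<2$ give

$$
h(\rho)\le r\log(e/r)\le C_\alpha r^{\alpha/2}\le2C_\alpha\kappa^{\alpha/2}\sigma^\alpha. \tag{6}
$$

Combining (6) with $w\le\sigma^{-\alpha}$, and $h\le1$ with $w\le K^{\alpha/2}$, proves the upper bound.

For the lower bound, take $p=1/(k+1)$ and $\rho=1/2$, so that $\kappa=k$. Then

$$
\mathbb E\widehat\sigma^2\ge p/4,\qquad \mathbb E\widehat\sigma^4\le\mathbb E\widehat p^{\,2}\le p^2+p/K\le3p^2.
$$

Hölder's inequality gives

$$
F(p)\ge\frac{(\mathbb E\widehat\sigma^2)^{1+\alpha/2}}{(\mathbb E\widehat\sigma^4)^{\alpha/2}}\ge\frac{p^{1-\alpha/2}}{48},
$$

so $w\ge k^{\alpha/2}/48$. Along the extremal policies of Theorem 2, $p''/\ell\to J(1/2)=1/2$ and $(p')^2/\ell\to0$. Therefore $\mathcal F_{\alpha,K}''/\ell\to w/2\ge k^{\alpha/2}/96$. ∎

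### C.2 Proof of Proposition 2

Fix a prompt. Put $m_a=\mathbb E[s\mid R=a]$ and $V_a=\mathbb E[\|s\|_2^2\mid R=a]$. On a group with $0<n<K$ successes, $\widehat g_{1,K}=\widehat\sigma(\bar s_1-\bar s_0)$, where $\bar s_a$ is the average score in class $a$.

Given the rewards, this estimator has mean $\widehat\sigma(m_1-m_0)$. The trace of its conditional covariance is at most

$$
\widehat\sigma^2\Big(\frac{V_1}n+\frac{V_0}{K-n}\Big)\le(V_0+V_1)\min\{1/K,\widehat\sigma^2\}.
$$

We have $\|m_1-m_0\|_2^2\le2(V_0+V_1)$. Also $|\widehat\sigma-\sigma|\le|\widehat p-p|/\sigma$ and $\mathbb E\widehat\sigma^2\le\sigma^2$, so $\operatorname{Var}\widehat\sigma\le\min\{1/K,\sigma^2\}$. The law of total variance gives

$$
\mathbb E\|\widehat g_{1,K}-\mathbb E\widehat g_{1,K}\|_2^2\le3(V_0+V_1)\min\{1/K,\sigma^2\}.
$$

Let $\chi(y)=y\log(e/y)$ for $y\le1$, and $\chi(y)=1$ for $y\ge1$. Then $\chi$ is nondecreasing and $\chi(y)/y$ is nonincreasing. Corollary 1 and $\rho\le\bar\kappa p$ yield

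$$
V_1\min\{1/K,p\}\le C\bar\ell\,\chi(\bar\kappa p)\min\{1,1/(Kp)\}\le C\bar\ell\,\chi(\bar\kappa/K)=C\bar\ell\,\chi(k/K).
$$

The same argument applies to $V_0$ with $q$ in place of $p$. By independence, the averaged estimator has variance at most $V:=C\bar\ell\,\chi(k/K)/N$.

By Theorem 3, $\overline{\mathcal F}$ is $\Lambda$-smooth. For $\eta\le1/\Lambda$,

$$
\mathbb E[\overline{\mathcal F}(\theta_{t+1})\mid\theta_t]\ge\overline{\mathcal F}(\theta_t)+\frac\eta2\|\nabla\overline{\mathcal F}(\theta_t)\|_2^2-\frac{\Lambda\eta^2V}2.
$$

Sum over $t$ and use $0\le\overline{\mathcal F}\le\int_0^1(y(1-y))^{-1/2}dy=\pi$. ∎

## D PROOF OF THEOREM 4

The statement about the signal is Theorem 1 multiplied by $w^{\rm BA}$.

**Upper bounds.** Corollary 1 gives $w\|\nabla^2p\|_{\rm op}\le Cw\ell h(\rho)$. For $w^{\rm ent}$ this is at most $C$. For $w^{\rm tok}$ it is at most $C_\alpha\bar\kappa^{\alpha/2}$ by (6). For $w^{\rm BA}$, put $r=\min\{\rho,1-\rho\}$. Then (2) gives

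$$
w^{\rm BA}\ell h(\rho)\le2\sigma^{2-\alpha}\log\frac er\le2\sigma^{2-\alpha}\log\frac{e\bar\kappa}{\sigma^2}\le C_\alpha(1+\log\bar\kappa).
$$

**Lower bounds.** In each case, apply Theorem 2 and let $\ell\to\infty$.

- Take $p=1/(\bar\kappa+1)$ and $\rho=1/2$. Then $\kappa=\bar\kappa$, and $\mathcal C(w^{\rm tok})\ge\sigma^{-\alpha}/2\ge\bar\kappa^{\alpha/2}/2$.
- Take $p=1/2$ and $\rho=1/(\bar\kappa+1)$. Again $\kappa=\bar\kappa$, and (5) gives $\mathcal C(w^{\rm BA})\ge J(\rho)/(4\rho)\ge(1+\log\bar\kappa)/C$.
- Take $p=\rho=1/2$. Then $\kappa=1$, and $\mathcal C(w^{\rm ent})\ge1/(8\log2)$. ∎
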